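# The Noise Floor of Optimization with Projections and Feasible Function Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** With finite-difference gradients, the noise-tolerant gradient projection method of Lou, Sun and Nocedal reduces its stationarity measure to order $n\epsilon_b$, where $n$ is the dimension and $\epsilon_b$ bounds the error in the objective. This paper determines how far that level can be lowered when the errors are arbitrary subject to the bound, the objective is available only on the convex feasible set, and the set is known only through its projection operator. With $N$ evaluations and projections, the best worst-case accuracy of a randomized method is $\Theta(n\epsilon_b/\log N)$. This holds for the measure with steplength $1/L$, where $L$ is the Lipschitz constant of the gradient, and for $N$ between a fixed polynomial in the problem parameters and a fixed exponential in $n$. The lower bound already holds for linear objectives, and for strongly convex objectives with condition number 3. The upper bound is attained by the gradient projection method itself, with a new feasible difference stencil, and does not require convexity. A deterministic stencil attains $O(n\sqrt{\log n}\,\epsilon_b)$ with $4n+5$ evaluations and polynomially many projections per gradient, given a fixed list of sign vectors that depends only on $n$.

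## 1. Introduction

When an objective function is computed with errors that cannot be averaged out, an optimization method can only be expected to reach a neighborhood of stationarity. We call the size of this neighborhood the *noise floor*. It is natural to ask how much of the floor is due to the method and how much is inherent in the problem.

Lou, Sun and Nocedal [16] consider

$$\min_{x\in\Omega} f(x), \tag{1.1}$$

where $\Omega\subset\mathbb R^n$ is closed and convex and $g=\nabla f$ is $L$-Lipschitz on $\Omega$. They measure stationarity by

$$\chi(x):=-p(x)^Tg(x),\qquad p(x):=P_\Omega[x-\alpha_0g(x)]-x, \tag{1.2}$$

where $P_\Omega$ is the projection onto $\Omega$ and $\alpha_0>0$. Suppose that the errors in $f$ and $g$ on $\Omega$ are at most $\epsilon_b$ and $\epsilon_g$. Their method GP-LS, with its Armijo test relaxed by a multiple of $\epsilon_b$, then satisfies $\liminf\chi(x_k)=O(\epsilon_b+\epsilon_g^2)$. Forward differences give $\epsilon_g=2\sqrt{nL\epsilon_b}$, and hence a floor of order $n\epsilon_b$.

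Three features of this setting are important here:

1. The errors are bounded but otherwise arbitrary.
2. The assumptions on smoothness and noise are made only on $\Omega$.
3. The method interacts with $\Omega$ only through $P_\Omega$.

There are reasons to think that the factor $n$ is too large. On a Euclidean ball, for strongly convex objectives with bounded condition number and a minimizer away from the boundary, randomized differences reach an optimality gap of order $\sqrt n\,\epsilon_b$. Pasechnyuk-Vilensky et al. [18] show that this is optimal up to a factor $\sqrt{\log N}$. For linear objectives on a known compact set, an optimal experimental design also gives $\sqrt n\,\epsilon_b$ [12]. Lower bounds nearly linear in $n$ are known for the optimality gap of nonsmooth or badly conditioned convex problems [14, 18], but these do not bound $\chi$ at that order.

There are also reasons to think that the factor $n$ is too small, because forward differences may leave $\Omega$. In fact, feasible values yield no uniform bound $\epsilon_g$. On the strip $\mathbb R\times[0,w]$, both functions $\pm\epsilon_bx_2/w$ are consistent with the observed value zero, and their gradients differ by $2\epsilon_b/w$. Hough and Roberts [10] build feasible interpolation models under projection access, for exact function values. Summing the bounds on their $n$ Lagrange polynomials in the presence of noise leads to a floor of order $n^2\epsilon_b$. With oracle access to the set, order $n\epsilon_b$ is known for linear objectives through barycentric spanners [2], and for convex objectives through simulated annealing [4].

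### 1.1 Contributions of the Paper

We work in the model described by the three features above. In this summary, $\alpha_0=1/L$.

- **A lower bound.** If $N\ge3$ and $n\ge1+520\log N$, no randomized method making fewer than $N$ calls can guarantee a floor below a constant times $n\epsilon_b/\log N$ (Theorems 3.2 and 3.3). For well-conditioned problems, this is the square of the amplification factor $\sqrt{n/\log N}$ established on the ball in [18].
- **A matching upper bound.** Once $N$ exceeds a fixed polynomial in the problem parameters, GP-LS with a random feasible stencil reaches $O((1+n/\log N)\epsilon_b)$ on every closed convex set, for nonconvex objectives (Theorem 5.2(a)). The finite-difference level $n\epsilon_b$ can therefore be improved by a factor of order $\log N$, and by no more.
- **A deterministic method.** A stencil with $4n+5$ evaluations per gradient reaches $O(n\sqrt{\log n}\,\epsilon_b)$ (Theorem 5.2(b)). It uses a list of sign vectors that depends only on $n$ and whose existence we prove probabilistically. Explicit lists give $O(n^{1+a}\epsilon_b)$ for every fixed $a>0$.

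The lower bound comes from hiding one direction from both oracles at once, so that two losses of order $\sqrt{n/\log N}$ multiply. The upper bounds come from moving the center of the stencil away from the iterate, to a point where the feasible displacements nearly balance.

### 1.2 Organization of the Paper

Section 2 describes the model. Section 3 presents the hard problems and proves the lower bounds. Section 4 recalls GP-LS and constructs the two stencils, and Section 5 gives the convergence analysis. Final remarks are made in Section 6.

## 2. Noise and Projections

Throughout, $n\ge2$, norms are Euclidean unless marked otherwise, and logarithms are natural.

**Assumption 2.1.** The set $\Omega$ is nonempty, closed and convex. The function $f$ is differentiable near $\Omega$ and bounded below on $\Omega$, and $g$ is $L$-Lipschitz on $\Omega$.

**Assumption 2.2.** The observed function satisfies $|\tilde f(x)-f(x)|\le\epsilon_b$ for all $x\in\Omega$, where $\epsilon_b>0$.

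A method receives $n$, $L$, $\epsilon_b$, a point $x_0\in\Omega$, and positive bounds
$$G\ge\|g(x_0)\|,\qquad \Delta_0\ge f(x_0)-\inf_\Omega f.$$
A *call* at $x\in\mathbb R^n$ is either a projection, which returns $P_\Omega[x]$, or an evaluation. An evaluation returns $\tilde f(x)$ if $x\in\Omega$ and reports infeasibility otherwise. Calls may be adaptive and randomized, and all other computation is free.

We will use the following property of projections several times.

**Lemma 2.3.** Let $S$ be a closed convex subset of a Euclidean space. Let $x\in S$, $\alpha>0$ and $p=P_S[x-\alpha a]-x$ for some vector $a$. Then $\|p\|^2\le-\alpha a^Tp$, and
$$-a^T(y-x)\le-a^Tp+\frac{\|y-x\|^2}{4\alpha}\qquad\text{for all }y\in S.$$

*Proof.* With $d=y-x$, the optimality condition for the projection reads $(-\alpha a-p)^T(d-p)\le0$. Taking $d=0$ gives the first claim. In general it gives $-a^Td\le-a^Tp+(p^Td-\|p\|^2)/\alpha$, and $p^Td-\|p\|^2\le\|d\|^2/4$. ∎

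## 3. Case Study: A Feasible Set with a Hidden Edge

It is known that a long spike can be attached to a ball without being detected by a geometric oracle [7]. It is also known that noise can conceal a slope in a random direction [14, 18], and quadratics with a truncated linear perturbation are used for that purpose in [15]. We place the spike and the slope in the same direction.

### 3.1 Statement of the Problem

Write $x=(t,u)\in\mathbb R\times\mathbb R^{n-1}$. Let $v\in\mathbb R^{n-1}$ have entries $\pm1/\sqrt{n-1}$, and set
$$\theta^2=\frac{4\log N}{n-1},\qquad \lambda=\frac{2L}3,\qquad r^2=\frac{16\epsilon_b}{\lambda\theta^2}.$$
The reference problem is
$$\Omega_0=\{(t,u):\|u\|\le\theta t\},\qquad f_0(x)=\tfrac\lambda2\|x\|^2.$$
The perturbed problem is
$$\Omega_v=\Omega_0+\mathbb R_+(1,v),\qquad f_v(x)=f_0(x)-\frac{\lambda r}{16}\,(v^Tu)\Big(1-\frac{\|x\|^2}{r^2}\Big)_+^2. \tag{3.1}$$
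The set $\Omega_v$ is a closed convex cone with nonempty interior, and it does not depend on $\epsilon_b$ or $L$. The starting point is $x_0=0$.

For a unit vector $a$ and $\|x\|<1$, the Hessian of $(a^Tx)(1-\|x\|^2)^2$ is
$$-4(1-\|x\|^2)\big(ax^T+xa^T+(a^Tx)I\big)+8(a^Tx)xx^T.$$
Its norm is at most $12\|x\|-4\|x\|^3\le8$, and the gradient vanishes at $\|x\|=1$. The perturbation in (3.1) therefore has a $\lambda/2$-Lipschitz gradient. Hence $f_v$ is $L/3$-strongly convex and has an $L$-Lipschitz gradient. For $N\ge3$, the bounds $\Delta_0=n\epsilon_b$ and $G=\sqrt{nL\epsilon_b}$ are valid for every $v$.

Call a point $(t,u)$ *revealing* if $|v^Tu|>\theta\|u\|$. On $\Omega_v$, define $\tilde f_v=f_v$ at revealing points and $\tilde f_v=f_0$ elsewhere.

**Lemma 3.1.** If $x$ is not revealing, then $P_{\Omega_v}[x]=P_{\Omega_0}[x]$. If in addition $x\in\Omega_v$, then $x\in\Omega_0$ and $|f_v(x)-f_0(x)|\le\epsilon_b$. In particular, $\tilde f_v$ satisfies Assumption 2.2.

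*Proof.* Let $x=(t,u)$ and $(a,b)=x-P_{\Omega_0}[x]$. This vector is orthogonal to $P_{\Omega_0}[x]$ and lies in the polar cone of $\Omega_0$, so $a+\theta\|b\|\le0$. By rotational symmetry, $b$ is a multiple of $u$. Thus $a+v^Tb\le0$, and $(a,b)$ lies in the polar cone of $\Omega_v$ as well. This proves that the projections agree.

If $x\in\Omega_v$, it follows that $x\in\Omega_0$. When $\|x\|\le r$, we have $|v^Tu|\le\theta\|u\|\le\theta^2r$, so $|f_v(x)-f_0(x)|\le\lambda\theta^2r^2/16=\epsilon_b$. When $\|x\|>r$, the two functions coincide. ∎

### 3.2 The Lower Bound

**Theorem 3.2.** Let $N\ge3$, $n\ge1+520\log N$ and $L,\epsilon_b,\alpha_0>0$. For every randomized method making fewer than $N$ calls, there is a $v$ with the following property. On the problem $(\Omega_v,f_v,\tilde f_v)$, with probability at least $1-2/N$, the output $\hat x$ is infeasible or satisfies
$$f_v(\hat x)-\min_{\Omega_v}f_v\ge\frac{(n-1)\epsilon_b}{520\log N},\qquad \chi(\hat x)\ge\min\Big\{1,\frac{2\alpha_0L}3\Big\}\frac{(n-1)\epsilon_b}{520\log N}.$$

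*Proof.* Fix the random seed and run the method on $\Omega_0$ with observed function $f_0$. Its calls and its output form a list of at most $N$ points that does not depend on $v$. For uniformly random $v$, Hoeffding's inequality shows that each point is revealing with probability at most $2e^{-(n-1)\theta^2/2}=2/N^2$.

Averaging over the seed, we find a $v$ for which the list contains no revealing point with probability at least $1-2/N$. On this event, Lemma 3.1 and induction show that the run on the perturbed problem is identical to the reference run. A feasible output then satisfies $f_v(\hat x)\ge f_0(\hat x)-\epsilon_b\ge-\epsilon_b$.

On the other hand, $\bar x=\frac r{32}(1,v)$ belongs to $\Omega_v$, and
$$f_v(\bar x)=\frac{\lambda r^2}{1024}\Big(1-2\Big(\frac{511}{512}\Big)^2\Big)\le-\frac{\epsilon_b}{65\theta^2}=-\frac{(n-1)\epsilon_b}{260\log N}.$$
The assumption on $n$ gives $f_v(\hat x)-f_v(\bar x)\ge(n-1)\epsilon_b/(520\log N)$, which proves the first inequality.

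Let $d=\bar x-\hat x$ and $\tau=\min\{1,2\alpha_0L/3\}$. Strong convexity, followed by Lemma 2.3 at the point $\hat x+\tau d$, yields
$$\tau\big(f_v(\hat x)-f_v(\bar x)\big)\le-\tau g(\hat x)^Td-\frac{\tau L}6\|d\|^2\le\chi(\hat x)+\Big(\frac{\tau^2}{4\alpha_0}-\frac{\tau L}6\Big)\|d\|^2\le\chi(\hat x).$$
This proves the second inequality. ∎

### 3.3 A Variant with a Linear Objective

If the feasible set may depend on the noise level, curvature is not needed.

**Theorem 3.3.** Let $N\ge3$ and $n\ge64\log N$. For every randomized method making fewer than $N$ calls, there are a compact $\Omega$, a linear $f$ and an $\tilde f$ satisfying Assumptions 2.1–2.2 with the following property. With probability at least $1-2/N$, the output is infeasible or satisfies
$$\chi(\hat x)\ge\frac{\|p(\hat x)\|^2}{\alpha_0}\ge\frac{n\epsilon_b}{16\log N}.$$

*Proof.* Now let $v\in\{\pm1/\sqrt n\}^n$, $\theta^2=4\log N/n\le1/16$ and $r^2=\alpha_0\epsilon_b/\theta^2$. Let $\Omega_0$ be the ball of radius $\theta r$ about $x_0=0$, and set
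$$f_0=0,\qquad\Omega_v=\operatorname{conv}(\Omega_0\cup\{rv\}),\qquad f_v(x)=-\frac r{\alpha_0}v^Tx.$$
Call $x$ revealing if $|v^Tx|>\theta\|x\|$, and define $\tilde f_v$ as before.

If $x\notin\Omega_0$ is not revealing, the halfspace $\{y:x^Ty\le\theta r\|x\|\}$ contains $\Omega_v$, so the two projections of $x$ agree. If $x\in\Omega_0$ is not revealing, then $|f_v(x)|\le\theta^2r^2/\alpha_0=\epsilon_b$. Thus Lemma 3.1 holds for this family.

As in the previous proof, there is a $v$ for which, with probability at least $1-2/N$, the output is infeasible or lies in $\Omega_0$. In the latter case, nonexpansiveness gives $\|P_{\Omega_v}[\hat x+rv]-rv\|\le\theta r$. Hence $\|p(\hat x)\|\ge(1-2\theta)r\ge r/2$, and Lemma 2.3 completes the proof. ∎

## 4. Line Search Gradient Projection with Feasible Differences

To show that these bounds are sharp, we use the method of [16] and change only the computation of the gradient.

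> **Algorithm 1 (GP-LS [16]).** Choose $\rho,c\in(0,1)$, $\alpha_0>0$ and $\epsilon_A>\epsilon_b$. For $k=0,1,\dots$:
>
> 1. Form a gradient estimate $\tilde g_k$, and set $\tilde p_k=P_\Omega[x_k-\alpha_0\tilde g_k]-x_k$ and $\tilde\chi_k=-\tilde g_k^T\tilde p_k$.
> 2. Let $\beta_k$ be the first $\beta\in\{1,\rho,\rho^2,\dots\}$ with $\tilde f(x_k+\beta\tilde p_k)\le\tilde f(x_k)-c\beta\tilde\chi_k+2\epsilon_A$.
> 3. Set $x_{k+1}=x_k+\beta_k\tilde p_k$.

### 4.1 Gradient Approximation from a Stencil

We describe stencils in rescaled coordinates, with the iterate at the origin. In the rest of this section, $\mathcal C\subset\mathbb R^n$ is a closed convex set containing the ball of radius $r_0\le1$ about the origin.

**Definition 4.1.** A *stencil of quality* $m\ge1$ consists of a center $z\in\mathcal C$ and finitely many points $z+s_j\in\mathcal C$ such that $\|z\|\le2\sqrt{nm}$, $\|s_j\|\le3\sqrt n$, and
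$$|e^Td|\le85\Big(m+\sqrt{m/n}\,\|d\|\Big)\max_j|e^Ts_j|\qquad\text{for all }e\in\mathbb R^n,\ d\in\mathcal C. \tag{4.1}$$

Smaller values of $m$ are better. Given $x\in\Omega$ and a bound $G_x\ge\|g(x)\|$, put
$$h=\sqrt{\frac{\epsilon_b}{nL}},\qquad G'=G_x+2\sqrt{mL\epsilon_b},\qquad\delta=\frac{\epsilon_b}{4\sqrt n\,G'}.$$
We apply the definition to
$$\mathcal C=\{d:\operatorname{dist}(x+hd,\Omega)\le\delta\},\qquad r_0=\frac\delta h=\frac{\sqrt{L\epsilon_b}}{4G'}. \tag{4.2}$$
A projection onto $\mathcal C$, or a test of membership in it, costs one projection onto $\Omega$. The slight enlargement allows $\Omega$ to have empty interior.

**Lemma 4.2.** Let Assumptions 2.1–2.2 hold. Given a stencil of quality $m$ for (4.2), one feasible evaluation for each point and one for the center yield a vector $\tilde g$ with
$$|(\tilde g-g(x))^T(y-x)|\le\eta+\gamma\|y-x\|\qquad\text{for all }y\in\Omega, \tag{4.3}$$
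where $\eta=1300\,m\epsilon_b$ and $\gamma=1300\sqrt{mL\epsilon_b}$.

*Proof.* Let $\bar z=P_\Omega[x+hz]$ and $t_j=P_\Omega[x+h(z+s_j)]-\bar z$. By nonexpansiveness and the definition of $\mathcal C$,
$$\|t_j\|\le3\sqrt{\epsilon_b/L},\qquad\|t_j-hs_j\|\le2\delta,\qquad\|g(\bar z)-g(x)\|\le2\sqrt{mL\epsilon_b}.$$
Let $\tilde g$ be any solution of the linear inequalities
$$\|\tilde g\|_\infty\le G',\qquad|\tilde f(\bar z+t_j)-\tilde f(\bar z)-\tilde g^Tt_j|\le7\epsilon_b\quad\text{for all }j.$$
The vector $g(\bar z)$ is one solution, because $2\epsilon_b+\frac L2\|t_j\|^2\le7\epsilon_b$.

The difference $e=\tilde g-g(\bar z)$ thus satisfies $\|e\|\le2\sqrt nG'$ and $|e^Tt_j|\le14\epsilon_b$. Hence $h|e^Ts_j|\le15\epsilon_b$. Applying (4.1) to $d=(y-x)/h$ gives
$$|e^T(y-x)|\le1275\big(m\epsilon_b+\sqrt{mL\epsilon_b}\,\|y-x\|\big).$$
Adding the contribution of $g(\bar z)-g(x)$ proves (4.3). ∎

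### 4.2 A Self-Centered Random Stencil

For $z\in\mathbb R^n$, let $\pi_z$ be the probability measure on $\mathcal C$ with density proportional to $e^{-\|y-z\|^2/2}$, and let $\mu(z)$ be its mean. We choose $z$ so that $\mu(z)$ is close to $z$, and then sample from $\pi_z$. The use of random samples as an $\varepsilon$-net follows Naszódi's work on the approximation of convex bodies [17]. The Gaussian weight and the centering keep the displacements short enough for a nonlinear objective.

We use two known facts.

- The covariance matrix of $\pi_z$ is at most $I$, by the Brascamp–Lieb inequality [6].
- Consider the intersections of a fixed ball in $\mathbb R^n$ with open halfspaces, and let $\kappa,\zeta\in(0,1/2)$. With probability at least $1-\zeta$, an independent sample of size $O(\kappa^{-1}(n\log\frac1\kappa+\log\frac1\zeta))$ from a probability measure meets every such set of measure at least $\kappa$ [5].

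**Proposition 4.3.** Let $1\le q\le n$ and $0<\zeta<1/2$. A stencil of quality $m=n/q$ can be found with probability at least $1-\zeta$. Its size, and the number of projections used, are polynomial in $n$, $e^q$, $1/\zeta$ and $\log(2/r_0)$.

*Proof.* We argue with exact samples from $\pi_z$, for centers $z\in\mathcal C$ with $\|z\|\le3n$. Lemma A.1 provides samples with any prescribed total variation error at polynomial cost. Taking that error to be a small multiple of $\zeta$ divided by the number of samples, we may couple them with exact ones.

**Step 1: a moment bound.** For $a\in\mathcal C$, the sets $a+\lambda(\mathcal C-a)$ increase with $\lambda>0$. Therefore
$$\lambda^n\int_{\mathcal C}e^{-\|a+\lambda(y-a)-z\|^2/2}\,dy$$
is nondecreasing in $\lambda$. Differentiating at $\lambda=1$ gives
$$\mathbb E_{\pi_z}\big[(y-z)^T(y-a)\big]\le n. \tag{4.4}$$

**Step 2: the center.** The Jacobian of $\mu$ is the covariance of $\pi_z$. Hence both $\mu(z)$ and $\mu(z)-z$ are 1-Lipschitz. The contraction $z\mapsto\frac m{m+1}\mu(z)$ has a fixed point $z^*$, at which $\mu(z^*)-z^*=z^*/m$. Taking $a=0$ in (4.4) gives $\|z^*\|^2/m\le n$.

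Iterate this map from $z_0=0$, replacing each mean by a sample mean. All iterates lie in $\mathcal C$. By Chebyshev's inequality, polynomially many samples make the first $\lceil2n\log2n\rceil$ sampling errors at most $1/(2m)$, except with probability $\zeta/3$. In that case
$$\|z_i-z^*\|\le\Big(\frac m{m+1}\Big)^in+\frac12.$$
Thus all iterates have norm at most $3n$, and the last one, $z$, satisfies $\|z-z^*\|\le1$.

Write $\pi=\pi_z$ and $s=y-z$. The bounds on $z^*$, together with (4.4) for $a=z$, give
$$\|z\|\le2\sqrt{nm},\qquad\|\mathbb E_\pi s\|\le\sqrt q+1\le2\sqrt q,\qquad\mathbb E_\pi\|s\|^2\le n. \tag{4.5}$$

**Step 3: the points.** Draw enough samples from $\pi$ that, except with probability $\zeta/3$, they meet every set
$$S_e=\{y:\|y-z\|\le3\sqrt n,\ e^T(y-z)>1\}$$
of measure at least $\kappa=\exp(-9q)$. Retain the samples with $\|s\|\le3\sqrt n$.

Suppose that $|e^Ts_j|\le1$ for all retained samples. Then $\pi(S_e)<\kappa$ and $\pi(S_{-e})<\kappa$. By (4.5) and Markov's inequality, the event
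$$W=\{\|s\|\le2\sqrt n,\ |e^Ts|\le1\}$$
has probability at least $3/4-2\kappa\ge1/2$.

**Step 4: moving the measure.** Fix $d\in\mathcal C$ with $w=d-z\ne0$, and let $t=\min\{1/(2m),\sqrt q/\|w\|\}$. For $y\sim\pi$, let $\pi'$ be the law of $y'=(1-t)y+td\in\mathcal C$. Since $y'-z=(1-t)s+tw$, a change of variables and (4.5) give
$$\mathrm{KL}(\pi'\|\pi)=-n\log(1-t)+\tfrac12\mathbb E\big[\|(1-t)s+tw\|^2-\|s\|^2\big]\le q+2q+\tfrac q2.$$
For every event $S$ we have $\pi'(S)\log(1/\pi(S))\le\mathrm{KL}(\pi'\|\pi)+\log2$. Hence $\pi'(S)\ge1/2$ implies $\pi(S)\ge\kappa$.

If $te^Tw>2$, then $y\in W$ implies $y'\in S_e$. This would give $\pi(S_e)\ge\kappa$, a contradiction. The same reasoning applies to $-e$, so
$$|e^T(d-z)|\le4m+\frac{2\|d-z\|}{\sqrt q}\qquad\text{for all }d\in\mathcal C.$$
Using this at $d$ and at $0$, we obtain $|e^Td|\le16m+2\sqrt{m/n}\,\|d\|$. By homogeneity in $e$, (4.1) holds. ∎

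### 4.3 A Self-Centered Deterministic Stencil

The random stencil uses many evaluations. We now construct one whose size is comparable to that of ordinary finite differences. In this subsection, $\mathbb E$ denotes the average over $j=1,\dots,M$.

**Definition 4.4.** Let $1\le K\le n$. A *$K$-frame* is a list $\xi_1,\dots,\xi_M\in\{\pm1\}^n$ with $\mathbb E\xi=0$, $\mathbb E\xi\xi^T=I$, and
$$\mathbb E\big(|u^T\xi|-K\big)_+^2\le\frac1{4n}\qquad\text{for every unit vector }u.$$

Lemma A.2 provides such lists of polynomial length. Fix one and let $m=nK$. For $y=(y_1,\dots,y_M)$, we use the inner product $\langle y,y'\rangle=\mathbb E\,y^Ty'$ and its norm $\|\cdot\|_*$. Define
$$z=\frac m{m+1}\mathbb Ey,\qquad s_j=y_j-z,\qquad B=\mathbb E\,y\xi^T=\mathbb E\,s\xi^T,$$
$$Q(y)=\frac12\Big(\|s\|_*^2+\frac{\|z\|^2}m\Big),\qquad\Psi(y)=\log|\det B|-Q(y).$$

The stated $z$ minimizes the expression for $Q$ over all possible centers. It follows that $Q$ is a quadratic form with
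$$0\le Q(y)\le\tfrac12\|y\|_*^2,\qquad\nabla Q=s,\qquad\mathbb Es=z/m.$$
When $B$ is nonsingular, the gradient $\nu=\nabla\Psi$ satisfies
$$\nu_j=B^{-T}\xi_j-s_j,\qquad\langle\nu,y\rangle=n-2Q(y)\le n. \tag{4.6}$$
Bessel's inequality gives
$$\|B^Te\|^2\le\mathbb E(e^Ts)^2\qquad\text{for all }e. \tag{4.7}$$

Maximizing a determinant subject to a norm bound is a device of Lewis [13], and it has been used algorithmically by Dadush and Vempala [8]. We only need an approximate stationary point of $\Psi$ on $\mathcal C^M$, which gradient projection can find.

> **Algorithm 2.** Set $y_j=r_0\xi_j/\sqrt n$ and $\tau=1/(200n^6)$. Repeat:
>
> 1. Compute $\Delta_j=P_{\mathcal C}[y_j+\nu_j]-y_j$ for all $j$, and $\Gamma=\langle\nu,\Delta\rangle$. Stop if $\Gamma\le1/n$.
> 2. Let $t_0=1/(4\sqrt{n\Gamma})$. Among $t=\tau/\Gamma$ and $t=it_0/(4n^2)$, $i=0,\dots,4n^2$, choose a maximizer of $\Psi(y+t\Delta)$. Set $y\leftarrow y+t\Delta$.
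> 3. If $2Q(y)>n$, multiply $y$ by $\sqrt{n/(2Q(y))}$.

**Lemma 4.5.** Algorithm 2 stops after $O(n^7\log(2n/r_0))$ iterations. At termination, $y\in\mathcal C^M$, $B$ is nonsingular, and $2Q(y)\le n$.

*Proof.* When $\Gamma>1/n$, we have $\tau/\Gamma\le t_0\le1$, so step 2 preserves feasibility. Step 3 does so because $0\in\mathcal C$. It does not decrease $\Psi$, since its factor maximizes $n\log\lambda-\lambda^2Q(y)$ over $\lambda>0$.

At the start of each iteration, $2Q\le n$. By (4.7), $\|B\|_F^2\le n$, so $|\det B|\le1$ and $\Psi\le0$. Initially, $\Psi\ge-n\log(\sqrt n/r_0)-1/2$. It therefore suffices to show that step 2 increases $\Psi$ by at least $\tau/2$.

Lemma 2.3 gives $\|\Delta\|_*^2\le\Gamma$. With $b=\langle s,\Delta\rangle$, we have $|b|\le\sqrt{n\Gamma}$ and
$$Q(y+t\Delta)-Q(y)\le tb+t^2\Gamma/2. \tag{4.8}$$
The function $D(t)=\det B(y+t\Delta)/\det B(y)$ is a polynomial of degree at most $n$, with $D(0)=1$ and $D'(0)=\Gamma+b$. Markov's inequality for polynomials states that $\max|D'|\le(2n^2/t_0)\max|D|$, where both maxima are over $[0,t_0]$.

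**Case 1:** $\max|D|\ge2$. Some grid point in step 2 lies within $t_0/(8n^2)$ of a maximizer, and there $|D|\ge3/2$. The right side of (4.8) is at most $9/32$ on $[0,t_0]$. The increase is thus at least $\log\frac32-\frac9{32}>\tau/2$.

**Case 2:** $\max|D|<2$. Two applications of Markov's inequality give $|D''|\le128n^5\Gamma$ on $[0,t_0]$. At $t=\tau/\Gamma$, we have $|tb|\le n\tau$ and $t^2\Gamma\le n\tau^2$. Hence
$$D(t)\ge1+\tau+tb-64n^6\tau^2=1+tb+0.68\,\tau.$$
Since $\log(1+a)\ge a-a^2$ for $|a|\le1/2$, the increase is at least $0.68\tau-4n^2\tau^2-n\tau^2/2\ge\tau/2$. ∎

The next lemma is the main step. It shows that the stopping test controls every feasible direction, including those that no projection has revealed.

**Lemma 4.6.** At termination, $\|B^{-1}d\|\le20nK+9\sqrt K\,\|d\|$ for all $d\in\mathcal C$.

*Proof.* Let $w\in\mathcal C^M$ and $R=\|w-y\|_*$. For $0<t\le1$, Lemma 2.3 at the point $y+t(w-y)$ gives $\langle\nu,w-y\rangle\le1/(nt)+tR^2/4$. Take $t=\min\{1,2/(\sqrt nR)\}$ and use (4.6) to obtain
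$$\langle\nu,w\rangle\le n+2+R/\sqrt n.$$

Now take $w_j=\phi_jd$, with arbitrary $\phi_j\in[0,1]$. From $2Q\le n$, we have $\|s\|_*\le\sqrt n$ and $\|z\|\le n\sqrt K$. Hence $R\le\|d\|+\sqrt n+n\sqrt K$. Writing $F_j=\nu_j^Td$ and using $K\le n$, we find
$$\mathbb E[\phi F]\le5n+\frac{\|d\|}{\sqrt K},\qquad-\mathbb EF=\frac{z^Td}m\le\frac{\|d\|}{\sqrt K}. \tag{4.9}$$

Let $\sigma=\|B^{-1}d\|$. We may assume that $\sigma>\|d\|$. Put $U_j=\xi_j^TB^{-1}d/\sigma$, so that $\mathbb EU^2=1$ and $F=\sigma U-s^Td$. Since $\mathbb E\,s\xi^T=B$,
$$\mathbb E[UF]=\sigma-\frac{\|d\|^2}\sigma\ge\sigma-\|d\|. \tag{4.10}$$

Let $\bar U$ be $U$ clipped to $[-K,K]$. Applying (4.9) with $\phi=(\bar U+K)/(2K)$ gives
$$\mathbb E[\bar UF]=2K\,\mathbb E[\phi F]-K\,\mathbb EF\le10nK+3\sqrt K\|d\|.$$
By the frame property and the Cauchy–Schwarz inequality,
$$\mathbb E[(U-\bar U)F]\le\frac{\sigma+\sqrt n\|d\|}{2\sqrt n}\le\frac{\sigma+\|d\|}2.$$
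Adding these two bounds and comparing with (4.10) gives $\sigma\le20nK+(6\sqrt K+3)\|d\|$. ∎

To reduce the number of points, we use a theorem of Batson, Spielman and Srivastava [3]. For any $a_1,\dots,a_M\in\mathbb R^{n+1}$, one can compute deterministically, in polynomial time, weights $w_j\ge0$, at most $4(n+1)$ of them nonzero, with
$$\sum a_ja_j^T\preceq\sum w_ja_ja_j^T\preceq9\sum a_ja_j^T.$$

**Proposition 4.7.** Given a $K$-frame of length $M$, a stencil of quality $nK$ with at most $4n+4$ points can be computed deterministically with $O(Mn^7\log(2n/r_0))$ projections.

*Proof.* Run Algorithm 2, and set $\lambda_j=\max\{1,\|s_j\|/\sqrt n\}$ and $u_j=s_j/\lambda_j$. By convexity, $z$ and all $z+u_j$ lie in $\mathcal C$. Moreover, $\|z\|\le\sqrt{nm}$, $\|u_j\|\le\sqrt n$ and $\mathbb E\lambda^2\le2$.

Apply the theorem just quoted to $a_j=\lambda_j(1,u_j)/\sqrt M$, and let $\omega_j=w_j\lambda_j^2/M$. Then $\sum\omega_j\le18$ and $\mathbb E\,ss^T\preceq\sum\omega_ju_ju_j^T$. By (4.7),
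$$|e^Td|\le\|B^Te\|\,\|B^{-1}d\|\le\sqrt{18}\,\|B^{-1}d\|\max_{j:\,\omega_j>0}|e^Tu_j|.$$
Since $20\sqrt{18}<85$, Lemma 4.6 gives (4.1) for the points $z+u_j$ with $\omega_j>0$. ∎

## 5. Convergence Analysis

The analysis in [16, §6] assumes a bound on $\|\tilde g-g\|$, which feasible values cannot supply. We adapt its descent argument to the weaker condition (4.3).

**Lemma 5.1.** Let Assumptions 2.1–2.2 hold, and suppose that $\tilde g_k$ satisfies (4.3) at $x_k$ for all $k<T$. Set
$$E=\eta+\alpha_0\gamma^2,\qquad\bar\beta=\min\Big\{1,\frac{\rho(1-c)}{\alpha_0L}\Big\}.$$
The line search accepts every $\beta\in(0,1]$ with $\alpha_0L\beta\le1-c$ and $\beta E\le2(1-c)(\epsilon_A-\epsilon_b)$. If $\hat x$ is an iterate with the smallest $\tilde\chi_k$ among $k<T$, then
$$\chi(\hat x)\le\frac{2\Delta_0}{c\bar\beta T}+\frac{10E}{(1-c)^2}+\frac{4(\epsilon_A+\epsilon_b)}{c\bar\beta}. \tag{5.1}$$

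*Proof.* Write $p_k=p(x_k)$. We use (4.3), both parts of Lemma 2.3, and $\gamma\|p_k\|\le\alpha_0\gamma^2+\|p_k\|^2/(4\alpha_0)$ to obtain
$$\chi(x_k)\le-\tilde g_k^Tp_k+\eta+\gamma\|p_k\|\le\tilde\chi_k+E+\frac{\|p_k\|^2}{2\alpha_0}\le\tilde\chi_k+E+\frac{\chi(x_k)}2.$$
Therefore
$$\chi(x_k)\le2\tilde\chi_k+2E. \tag{5.2}$$

Next, $\|\tilde p_k\|^2\le\alpha_0\tilde\chi_k$, so
$$g(x_k)^T\tilde p_k\le-\tilde\chi_k+\eta+\gamma\sqrt{\alpha_0\tilde\chi_k}\le-\tilde\chi_k+\frac{1-c}4\tilde\chi_k+\frac E{1-c}.$$
For $\beta\le\min\{1,(1-c)/(\alpha_0L)\}$, a Taylor expansion then gives
$$\tilde f(x_k+\beta\tilde p_k)-\tilde f(x_k)\le-c\beta\tilde\chi_k+2\epsilon_b+\beta\Big[\frac E{1-c}-\frac{1-c}4\tilde\chi_k\Big].$$
This proves the claim about acceptance. It also shows that $\beta_k\ge\bar\beta$ whenever $\tilde\chi_k\ge4E/(1-c)^2$.

Every accepted step satisfies
$$f(x_{k+1})\le f(x_k)-c\beta_k\tilde\chi_k+2(\epsilon_A+\epsilon_b). \tag{5.3}$$
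Moreover, $\beta_k\tilde\chi_k\ge\bar\beta\big(\tilde\chi_k-4E/(1-c)^2\big)$ for every $k$, because either $\beta_k\ge\bar\beta$ or the right side is negative. Summing (5.3) over $k<T$ gives
$$\min_{k<T}\tilde\chi_k\le\frac{\Delta_0}{c\bar\beta T}+\frac{4E}{(1-c)^2}+\frac{2(\epsilon_A+\epsilon_b)}{c\bar\beta}.$$
Combining this with (5.2) proves (5.1). ∎

We can now state the main upper bounds. Let
$$\Lambda=2+n+\frac{\Delta_0}{\epsilon_b}+\log\Big(2+\frac G{\sqrt{L\epsilon_b}}\Big).$$

**Theorem 5.2.** There is an absolute constant $C$ such that the following holds under Assumptions 2.1–2.2, for GP-LS with $\alpha_0=1/L$, $c=1/4$, $\rho=1/2$ and $\epsilon_A=2\epsilon_b$. All evaluations are made at feasible points.

**(a)** For every $N\ge\Lambda^C$, the method with random stencils makes fewer than $N$ calls and, with probability at least $3/4$, returns $\hat x\in\Omega$ with
$$\chi(\hat x)\le C\Big(1+\frac n{\log N}\Big)\epsilon_b.$$

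**(b)** Given a $K$-frame of length $M$, the method with deterministic stencils returns $\hat x\in\Omega$ with
$$\chi(\hat x)\le CnK\epsilon_b.$$
It uses at most $4n+5$ evaluations per gradient, $C(n+\Delta_0/\epsilon_b)$ evaluations in total, and $M\Lambda^C$ projections. Frames exist with $K=O(\sqrt{\log n})$ and $M=O(n^3\log n)$. For each fixed $a>0$, a frame with $K=O(n^a)$ can be constructed deterministically in polynomial time.

*Proof.* Use stencils of quality $m$ for $T=\lceil\Delta_0/(m\epsilon_b)\rceil\le\Lambda$ iterations. At $x_k$, use the gradient bound $G_{x_k}=G+L\|x_k-x_0\|$. Lemma 4.2 gives $E=O(m\epsilon_b)$. By Lemma 5.1, $\chi(\hat x)=O(m\epsilon_b)$, and each line search takes $O(\log2m)$ evaluations.

To control $r_0$, note that $\|x_{k+1}-x_k\|^2\le\alpha_0\beta_k\tilde\chi_k$. Summing (5.3) and applying the Cauchy–Schwarz inequality gives
$$\|x_k-x_0\|^2\le\frac{4k}L(\Delta_0+6k\epsilon_b).$$
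For $m\le n^2$, it follows from (4.2) that $\log(2/r_0)=O(\Lambda)$ at every iteration.

For (a), apply Proposition 4.3 with $\zeta=1/(4T)$. With probability at least $3/4$, all $T$ stencils have quality $m=n/q$. The total number of calls is then less than $(\Lambda e^q)^{C_0}$, for an absolute constant $C_0$. We stop the method if it would exceed this budget. If $N\ge\Lambda^{2C_0}$, choose $q=\min\{n,\log N/(2C_0)\}$. Then $q\ge1$, the budget is at most $N$, and $m\le1+2C_0n/\log N$.

For (b), apply Proposition 4.7 with $m=nK$. The statements about frames are proved in Lemma A.2. ∎

The problems of Theorem 3.2 have $\Lambda=O(n)$. Together, Theorems 3.2 and 5.2(a) give the following characterization.

**Corollary 5.3.** Let $\alpha_0=1/L$, $\Delta_0\ge n\epsilon_b$, $G\ge\sqrt{nL\epsilon_b}$, and $\Lambda^C\le N\le e^{(n-1)/520}$. Consider all problems that satisfy Assumptions 2.1–2.2 with these bounds. The smallest value of $\chi$ that a method making fewer than $N$ calls can guarantee on all of them, with probability at least $3/4$, is
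$$\Theta\Big(\frac{n\,\epsilon_b}{\log N}\Big),$$
with absolute implied constants.

## 6. Final Remarks

The results support the view of [16] that a classical method can be made noise-tolerant by safeguarding a few operations. In the model studied here, the relaxed line search needs no change to reach the optimal floor. The difference stencil does have to be adapted to the feasible set. The measure $-p^Tg$ is well suited to this, since it absorbs the additive error $\eta$ in (4.3).

The lower bounds concern worst-case errors and sets known only through projections. They do not apply to independent noise with mean zero, which can be averaged, or to explicitly given bound constraints. The projection counts in the upper bounds are polynomials of high degree, and we make no claim of practical efficiency. For deterministic methods with polynomial budgets, a factor of order $\log^{3/2}n$ remains between our lower and upper bounds.

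## Appendix A. Supplementary Proofs

We use the following sampling theorem [9, 11]. Suppose that a convex body contains the ball of radius $r$ and lies in the ball of radius $R$, both about the origin. Its uniform distribution can then be sampled to total variation error $\zeta$ with a number of membership tests polynomial in the dimension, $\log(R/r)$ and $1/\zeta$.

**Lemma A.1.** If $z\in\mathcal C$, $\|z\|\le3n$ and $0<\zeta<1$, then $\pi_z$ can be sampled to total variation error $2\zeta$ with a number of projections polynomial in $n$, $1/\zeta$ and $\log(2/r_0)$.

*Proof.* Let $A=2n/\zeta$ and $k=\lceil2A^2/\zeta\rceil+(3n+1)^2$. The convex body
$$\{(y,w)\in\mathcal C\times\mathbb R^k:\|y-z\|^2+\|w\|^2\le k\}$$
contains the ball of radius $r_0$ about the origin and lies in the ball of radius $2\sqrt k$. With $s=y-z$, the $y$-marginal of its uniform distribution is proportional to $\varrho\,\pi_z$, where
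$$\varrho=(1-\|s\|^2/k)_+^{k/2}\,e^{\|s\|^2/2}\in[0,1].$$
When $\|s\|^2\le A$, we have $\varrho\ge1-A^2/k$. By (4.4), $\mathbb E_{\pi_z}\|s\|^2\le n$. The marginal is therefore within $1-\mathbb E_{\pi_z}\varrho\le n/A+A^2/k\le\zeta$ of $\pi_z$ in total variation. The sampling theorem completes the proof. ∎

**Lemma A.2.** There is a $K$-frame with $K\le\sqrt{2\log(256n)}$ and $M=O(n^3\log n)$. For each fixed integer $l\ge2$, a $K$-frame with $K\le(4nl^l)^{1/(2l-2)}$ and $M=O(n^l)$ can be constructed deterministically in polynomial time.

*Proof.* Since $|u^T\xi|\le\sqrt n$, a value of $K$ above $\sqrt n$ can always be replaced by $\sqrt n$.

For the first claim, take a Hadamard matrix of order $n'\in[n,2n)$, with $n'$ a power of two. Let $h_1,\dots,h_{n'}$ be its columns restricted to the first $n$ rows. Let $D_1,\dots,D_J$ be independent random diagonal sign matrices, where $J=\lceil32n^2\log(25\sqrt n)\rceil$. The list of all vectors $\pm D_ah_i$ has mean zero and second moment $I$.

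Put $K=\sqrt{2\log(256n)}$. For a fixed unit vector $u$, the variables
$$Z_a=\frac1{n'}\sum_i\big(|u^TD_ah_i|-K\big)_+^2$$
are independent and lie in $[0,1]$. By Hoeffding's inequality, each has mean at most
$$\int_0^\infty4te^{-(K+t)^2/2}\,dt\le4e^{-K^2/2}=\frac1{64n}.$$
Using $e^Z\le1+2Z$ on $[0,1]$, we see that their average exceeds $1/(16n)$ with probability at most $e^{-J/(32n)}\le(25\sqrt n)^{-n}$.

The unit sphere has a $1/(4\sqrt n)$-net with at most $(9\sqrt n)^n$ points. Thus, with probability at least $1-(9/25)^n$, the root mean square of $(|u^T\xi|-K)_+$ over the list is at most $1/(4\sqrt n)$ at every point of the net. This quantity is 1-Lipschitz in $u$, so it is at most $1/(2\sqrt n)$ on the whole sphere.

For the second claim, use a sample space of $2l$-wise independent unbiased signs. One of size $O(n^l)$ can be constructed deterministically in polynomial time [1]. Its moments up to order $2l$ agree with those of independent signs, so $\mathbb E(u^T\xi)^{2l}\le(2l-1)!!\le l^l$. For $K=(4nl^l)^{1/(2l-2)}$, this gives $\mathbb E(|u^T\xi|-K)_+^2\le l^l/K^{2l-2}=1/(4n)$. ∎
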